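\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\voc}{\operatorname{voc}}
\newcommand{\ess}{\operatorname{ess}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inl}{\mathsf{inl}\,}
\newcommand{\inr}{\mathsf{inr}\,}
\newcommand{\Cubric}{\v{C}ubri\'c}

\title{Functors versus Positive Types in the $\lambda$-Calculus\\[.4em]
\large Interpolating Isomorphisms with Sums and the Empty Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyndon's interpolation theorem implies that monotone formulas are equivalent to positive ones. In the simply-typed $\lambda$-calculus with sums and the empty type, interpolation is known to factor terms as well as entailments. We ask whether positivity has a similar refinement: is every type with a lawful map operation isomorphic to a positive type? Interpolation makes such a type a retract of a positive one. We obtain an isomorphism for types without the empty type, for types with no sum on the right of an arrow, and for types with at most one element. In general the answer is no. We give a functor, with six type parameters besides its variable, that is isomorphic to no type positive in that variable. It follows that an isomorphism need not factor as two isomorphisms through a Lyndon interpolant.
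\end{abstract}

\section{Introduction}

\subparagraph*{Lyndon's positivity theorem}
Lyndon~\cite{Lyndon59a} refined Craig's interpolation theorem by keeping track of the polarity of each symbol. The best-known use of this refinement is a preservation theorem: a formula that is monotone in a predicate is equivalent to one in which that predicate occurs only positively~\cite{Lyndon59b}. The proof writes monotonicity as an entailment and interpolates it.

Each ingredient has a counterpart in typed programming. A proof that $F$ is monotone in $X$ is a term of type $(X\to X')\to F(X)\to F(X')$. If this term preserves identities and composition, $F$ is a \emph{functor}. Positive types are functors, but they are not the only ones. For example, $X\times(X\to\neg Y)$ is a functor because it is isomorphic to $X\times\neg Y$. The counterpart of Lyndon's theorem would say that there is no other reason.
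\begin{quote}
\emph{Is every functor isomorphic to a positive type?}
\end{quote}

\subparagraph*{Interpolating isomorphisms}
The natural tool is \Cubric's proof-relevant interpolation theorem~\cite{Cubric94}, recently reproved and formalised in its polarised form by Lennon-Bertrand and Saurin~\cite{LS26}. It factors any term $t:A\to B$ as $r\circ l$ through a type $M$ whose base types occur in both $A$ and $B$, with the polarities they have in $M$. The theorem does not say which properties of $t$ can be passed on to $l$ and $r$. This suggests a second question.
\begin{quote}
\emph{If $t$ is an isomorphism, can $l$ and $r$ be chosen to be isomorphisms?}
\end{quote}
Without polarities this is immediate: substitute $\top$ for the base types of $A$ that are absent from $B$. Substitution cannot, however, remove the negative occurrences of a base type and keep the positive ones.

\subparagraph*{Contributions}
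We answer both questions in the negative for the calculus with $\to$, $\times$, $\top$, $+$, $\bot$ and no term constants (Theorem~\ref{thm:main}). The type
\[
\Big(\big((\neg(U\to X)\to Z_3\to Z_3)\to Z_2\big)\to Z_1\Big)\ \to\
\big(\neg(U\times X)\to Y_1\big)+\big(\neg\neg(U\to X)\times Y_2\big)
\]
is a functor in $X$, but every type isomorphic to it has a negative occurrence of $X$.

We also delimit the failure. Every functor is a \emph{retract} of a positive type (Theorem~\ref{thm:retract}). Both answers become yes for types without $\bot$, for types with no sum on the right of an arrow, and for subterminal types, those with at most one element (Theorem~\ref{thm:tight}). So any counterexample needs both $\bot$ and sums, and must have distinct proofs in some model. Finally, recognising functors takes polynomial time without $\bot$, is coNP-complete without sums, and is PSPACE-complete for subterminal types (Proposition~\ref{prop:complexity}). We leave its decidability for arbitrary types open.

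\subparagraph*{Organisation}
Section~\ref{sec:calculus} fixes the calculus and states the results we rely on. Section~\ref{sec:retract} treats retractions, and Section~\ref{sec:tight} the three good classes. Section~\ref{sec:counter} contains the counterexample and does not depend on Section~\ref{sec:tight}. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:conclusion}.

\subparagraph*{Notations}
We write $\neg A$ for $A\to\bot$. Arrows associate to the right and bind less tightly than $+$ and $\times$. An empty product of types is $\top$. The word \emph{positive} always refers to occurrences of base types, never to the polarity of a connective. A \emph{subtype} is an occurrence of a subexpression of a type.

\section{The calculus and its models}\label{sec:calculus}

\subsection{Types and vocabularies}

Types are built from base types with $\to,\times,\top,+,\bot$. Terms are considered up to $\beta\eta$-conversion $\equiv$, the equality of the free bicartesian closed category. Substituting types for base types preserves typing and conversion. A type $A$ is a \emph{retract} of $B$ if there are closed terms $s:A\to B$ and $r:B\to A$ with $r\circ s\equiv\id$. If also $s\circ r\equiv\id$, we write $A\cong B$.

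An occurrence of a base type is positive or negative according to whether it lies in the domain of an even or an odd number of arrows. Let $A^+$ and $A^-$ be the sets of base types with a positive, respectively negative, occurrence in $A$. We call $A$ \emph{positive in $X$} if $X\notin A^-$. A \emph{vocabulary} is a pair $V=(V^+,V^-)$ of sets of base types. Vocabularies are compared componentwise. We put $V^\op=(V^-,V^+)$ and $\voc(A)=(A^+,A^-)$, and treat a context as the product of its types.

\begin{theorem}[Interpolation {\cite{Cubric94}, \cite[Sec.~4.1]{LS26}}]\label{thm:interp}
If $\Gamma\vdash t:T$, there are a type $M$ with $\voc(M)\subseteq\voc(\Gamma)\cap\voc(T)$ and terms $\Gamma\vdash l:M$ and $x:M\vdash r:T$ such that $t\equiv r[l/x]$.
\end{theorem}

\subsection{Sets and relations}

A \emph{set model} interprets each base type as a finite, possibly empty, set, and the type formers in the standard way.

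\begin{theorem}[Completeness \cite{Scherer17}]\label{thm:complete}
Two terms with the same context and type are convertible if and only if they have the same interpretation in every set model.
\end{theorem}

A type is \emph{subterminal} if it has at most one element in every set model. Products of negations are subterminal. By Theorem~\ref{thm:complete}, two subterminal types that entail each other are isomorphic.

A \emph{valuation} $\sigma$ gives a truth value to each base type. In a set model, a type is nonempty exactly when it is classically true at the valuation that records which base types are nonempty. The \emph{two-point model} of $\sigma$ interprets true base types as $\{0,1\}$ and false ones as $\emptyset$. We use Glivenko's theorem in this form: a product of negations that follows classically from $\Gamma$ is inhabited in $\Gamma$.

A \emph{relational model} consists of two set models and, for each base type $b$, a relation $R_b$ between its two interpretations. It extends to a relation $R_A$ at every type. Pairs are related componentwise, elements of a sum are related when they are related in the same summand, and functions are related when they send related arguments to related results. Terms preserve these relations, and if every $R_b$ is an identity then so is every $R_A$~\cite{Reynolds83}.

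By a \emph{graph} we mean the graph of a function from the first interpretation to the second. A relational model is \emph{$V$-directed} if $R_b$ is a graph for $b\in V^+$ and the converse of a graph for $b\in V^-$.

\begin{lemma}[Graphs]\label{lem:graph}
If $A$ is a retract of a type $B$ with $\voc(B)\subseteq V$, then $R_A$ is a graph in every $V$-directed model.
\end{lemma}

\begin{proof}
By induction on $C$, the relation $R_C$ is a graph if $\voc(C)\subseteq V$, and the converse of a graph if $\voc(C)\subseteq V^\op$. For arrows, if $R_C$ is the converse of the graph of $u$ and $R_D$ is the graph of $v$, then $R_{C\to D}$ is the graph of $f\mapsto v\circ f\circ u$. So $R_B$ is a graph. Let $s,r$ be the retraction. If $s(a)\mathrel{R_B}y$ then $a\mathrel{R_A}r(y)$, so $R_A$ is total. If $a$ is related to $a'$ and $a''$, then $s(a')=s(a'')$, so $a'=a''$.
\end{proof}

\section{Positivity up to retraction}\label{sec:retract}

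\begin{definition}[Functor]
Let $F$ be a type, $X$ a base type and $X'$ a fresh one. An \emph{action} is a closed term $m:(X\to X')\to F\to F[X'/X]$. It is \emph{unital} if $m\,\id\equiv\id$ after substituting $X$ for $X'$. The type $F$ is a \emph{functor in $X$} if it has a unital action whose instances satisfy $m\,(g\circ f)\equiv m\,g\circ m\,f$ for variables $f,g$.
\end{definition}

The laws matter. The type $X\to X$ has an action, which always returns the identity, but Lemma~\ref{lem:live} below shows that it is not a functor.

\begin{theorem}[Positivity up to retraction]\label{thm:retract}
The following are equivalent.
\begin{enumerate}
\item $F$ has a unital action.
\item $F$ is a retract of a type positive in $X$.
\item $F$ is a functor in $X$.
\end{enumerate}
The unital action is then unique up to conversion.
\end{theorem}

\begin{proof}
Assume (1), and interpolate $f:X\to X',\ p:F\vdash m\,f\,p:F[X'/X]$. The interpolant $M$ does not contain $X$, which is absent from the conclusion. It is positive in $X'$, as the context is. Substituting $X$ for $X'$ and $\id$ for $f$ makes $F$ a retract of $M[X/X']$. This gives (2).

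Assume (2). A positive type has its usual unital action, defined by induction together with a contravariant action for types in which $X$ is only negative. Composing it with the retraction gives a unital action on $F$. Now let $m$ be any unital action, and fix sets for the other base types. For a function $k:J\to L$, Lemma~\ref{lem:graph} says that $R_F$ is the graph of a function $F(k)$ when $R_X$ is the graph of $k$ and the other relations are identities. Given $h:I\to J$, relate the models $(X,X')=(I,J)$ and $(I,L)$ by the identity on $I$ and the graph of $k$. Then $h$ is related to $k\circ h$, whence
\[m(k\circ h)=F(k)\circ m(h).\]
Taking $h=\id$ gives $m(k)=F(k)$. By Theorem~\ref{thm:complete}, $m$ is unique and preserves composition. This gives (3), which contains (1).
\end{proof}

The same method treats all base types and both polarities at once. Suppose $F$ is a retract of both $B$ and $C$. Interpolating $B\to F\to C$ gives a type $M$ with $\voc(M)\subseteq\voc(B)\cap\voc(C)$, and the composite $F\to B\to M\to C\to F$ is the identity. As $\voc(F)$ is finite, the following definition makes sense.

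\begin{definition}[Essential vocabulary]
The \emph{essential vocabulary} $\ess(F)$ is the least vocabulary of a type of which $F$ is a retract. We call $F$ \emph{tight} if it is isomorphic to a type with vocabulary $\ess(F)$.
\end{definition}

Isomorphic types have the same essential vocabulary, and $F$ is a functor in $X$ exactly when $X\notin\ess(F)^-$. For tight $F$, both of our questions have a positive answer. Indeed, let $M\cong F$ with $\voc(M)=\ess(F)$. Then $M$ is positive in every base type in which $F$ is a functor. Any isomorphism $F\to B$ factors through $M$ as two isomorphisms, and $\voc(M)\subseteq\voc(F)\cap\voc(B)$.

\section{Three classes of tight types}\label{sec:tight}

\begin{theorem}[Positivity up to isomorphism]\label{thm:tight}
A type $F$ is tight in each of these cases:
\begin{enumerate}
\item[(a)] $\bot$ does not occur in $F$;
\item[(b)] no sum occurs inside the codomain of an arrow of $F$;
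\item[(c)] $F$ is subterminal.
\end{enumerate}
If $F$ has no $\bot$, or no sum, the isomorphic type can be chosen likewise.
\end{theorem}

In this section, valuations range over the finitely many base types of $F$.

\subsection{Types without \(\bot\)}

An occurrence of a base type is \emph{live} at $\sigma$ if every subtype containing it, itself included, has at least two elements in the two-point model of $\sigma$. The next lemma holds for arbitrary types.

\begin{lemma}[Live occurrences]\label{lem:live}
If $b$ has an occurrence of polarity $p$ in $F$ that is live at some $\sigma$, then $b\in\ess(F)^p$.
\end{lemma}

\begin{proof}
Relate the two-point model of $\sigma$ to the model in which $b$ has a third element. Use the graph of the inclusion at $b$ and identities elsewhere. The same types are nonempty in both models.

Every $R_T$ is total and injective, by induction on $T$. For totality at $A\to B$, let $f$ be given. If $a'$ is related to some $a$, necessarily unique, choose $g(a')$ related to $f(a)$. Choose $g$ arbitrarily elsewhere. Injectivity at $A\to B$ follows from totality at $A$ and injectivity at $B$.

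Consider two defects that $R_T$ may have: it may fail to be surjective, or fail to be single-valued. The relation $R_b$ has the first. We move from the live occurrence up to $F$. Either defect passes from a summand to the sum. It passes from a factor to the product, since the other factor is nonempty. It passes from a codomain to the arrow through constant functions, since the domain is nonempty.

Passing from $A$ to $A\to B$, where $B$ has at least two elements, exchanges the defects. If $a'$ is related to nothing, take related functions $f,g$ and change $g$ at $a'$. The result is still related to $f$. If $a$ is related to distinct $a',a''$, let $g$ send these to elements related to two distinct elements of $B$. By injectivity, no $f$ is related to $g$.

So $R_F$ is not single-valued if $p=-$, and not surjective if $p=+$. If $b\notin\ess(F)^-$, our model is $\ess(F)$-directed. If $b\notin\ess(F)^+$, its converse is. Lemma~\ref{lem:graph} concludes.
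\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
Take the two-point model in which all base types are true. Every type without $\bot$ is nonempty there. Such a type is a singleton exactly when it is $\top$, a product of singletons, or an arrow into a singleton, and it is then isomorphic to $\top$. Replace the maximal singleton subtypes of $F$ by $\top$. Every remaining occurrence is live, so Lemma~\ref{lem:live} applies.
\end{proof}

\subsection{Types with no sum on the right of an arrow}

Write $\sigma\le_V\tau$ if $\sigma(b)\le\tau(b)$ for $b\in V^+$ and $\sigma(b)\ge\tau(b)$ for $b\in V^-$. For a set $\Phi$ of valuations that is upward closed for this preorder, put
\[
[\Phi]_V=\prod_{\tau\notin\Phi}\neg\Big(\prod_{b\in V^+,\ \tau(b)=0}\neg b\ \times\prod_{b\in V^-,\ \tau(b)=1}b\Big).
\]
The type in parentheses is true exactly at the $\sigma\le_V\tau$. So $[\Phi]_V$ is a product of negations, true exactly on $\Phi$, with vocabulary contained in $V$. For the full vocabulary every $\Phi$ is upward closed, and we write $\langle\Phi\rangle$. Two types are \emph{isomorphic over $\Phi$} if they are isomorphic in the context $h:\langle\Phi\rangle$.

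Let $R^{\sigma\tau}$ relate the two-point models of $\sigma$ and $\tau$ by the identity at base types true in both, and by the empty relation at the others. It is $V$-directed when $\sigma\le_V\tau$, and its converse is $R^{\tau\sigma}$.

By currying and distributing arrows over products, every sum-free type is isomorphic to one in the \emph{normal form}
\[T=H\times\prod_j(A_j\to b_j),\]
where $H$ is a product of negations, the $b_j$ are base types and the $A_j$ are in normal form.

\begin{lemma}[Sum-free types, inductive statement]\label{lem:sumfree}
Let $T$ be in normal form, $V$ a vocabulary and $\Phi$ a set of valuations. Assume that
\begin{enumerate}
\item[(i)] $R^{\sigma\tau}_T$ is a graph whenever $\sigma\le_V\tau$ are in $\Phi$;
\item[(ii)] $b\in V^p$ whenever $b$ has an occurrence of polarity $p$ in $T$ that is live at some $\sigma\in\Phi$.
\end{enumerate}
Then $T$ is isomorphic over $\Phi$ to a sum-free type $T'$ with $\voc(T')\subseteq V$.
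\end{lemma}

\begin{proof}
We use induction on $T$. Let $\Psi$ be the set of $\sigma\in\Phi$ at which $T$ is true, and ${\uparrow}\Psi$ its upward closure. Let $J$ be the set of $j$ such that $A_j$ is true at some $\sigma\in\Psi$. At such a $\sigma$, the displayed occurrence of $b_j$ is true, hence live. So (i) and (ii) give
\begin{equation}\label{eq:test}
\Psi=\Phi\cap{\uparrow}\Psi\qquad\text{and}\qquad b_j\in V^+\ \text{ for all } j\in J.
\end{equation}

We claim that $A_j$, $V^\op$ and $\Psi$ satisfy the hypotheses. An occurrence live in $A_j$ at $\sigma\in\Psi$ is live in $T$, because $A_j$, and so $b_j$, is true at $\sigma$. This gives (ii).

For (i), let $\sigma\le_V\tau$ be in $\Psi$ and write $R=R^{\sigma\tau}$. We must show that $R_{A_j}$ is the converse of a graph. This is trivial if $A_j$ is false at $\tau$. Otherwise $b_j$ is true at $\tau$. Since $R_T$ is a nonempty graph, so is its factor $R_{A_j\to b_j}$. If $R_{A_j}$ missed an element $a'$ of the second model, we could change a function at $a'$ without affecting what it is related to. So $R_{A_j}$ is surjective. In particular $A_j$ and $b_j$ are true at $\sigma$. If two distinct elements were related to the same $a'$, a function separating them would be related to nothing. The claim follows.

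Let $A'_j$ be given by the induction hypothesis, and put
\[T'=[{\uparrow}\Psi]_V\times\prod_{j\in J}(A'_j\to b_j).\]
By \eqref{eq:test}, $\voc(T')\subseteq V$. In the context $\langle\Psi\rangle$, Glivenko's theorem gives inhabitants of $H$, of $[{\uparrow}\Psi]_V$, and of $\neg A_j$ for $j\notin J$. The corresponding factors are thus isomorphic to $\top$ over $\Psi$, and $T$ and $T'$ are isomorphic over $\Psi$.

In the context $\langle\Phi\rangle$, each of $T$ and $T'$ entails $\langle\Psi\rangle$, by \eqref{eq:test} and Glivenko's theorem. Each direction of the isomorphism can therefore compute its hypothesis from its argument. The resulting terms are still mutually inverse, because $\langle\Psi\rangle$ is subterminal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
By distributivity and the isomorphism $(A+B\to C)\cong(A\to C)\times(B\to C)$, we may assume that $F$ is a sum of normal forms, with one summand if $F$ was sum-free. Let $V=\ess(F)$ and let $\Phi$ contain all valuations. Lemmas~\ref{lem:graph} and~\ref{lem:live} give (i) and (ii) for $F$, hence for each summand. Apply Lemma~\ref{lem:sumfree} to the summands, noting that $\langle\Phi\rangle=\top$.
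\end{proof}

\subsection{Subterminal types}

Interpolation gives a type $M$ that is logically equivalent to $F$ and has the right vocabulary, but $M$ need not be subterminal. We repair this using finite Kripke models, for which intuitionistic propositional logic is complete. A \emph{leaf} is a maximal node. A product of negations is forced at a node exactly when it is true at all leaves above it.

Consider a model whose root is not a leaf, and let $L$ be the set of valuations of its leaves. A \emph{splitting} is a partition of $L$ into two nonempty parts such that each node other than the root sees leaves from one part only.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose there is no splitting. If $T$ has at most one element in the two-point model of each $\sigma\in L$, and is forced at every node other than the root, then it is forced at the root.
\end{lemma}

\begin{proof}
We use induction on $T$. It has exactly one element at each $\sigma\in L$, so it is neither $\bot$ nor a base type. The cases of $\top$ and products are immediate. For $A\to B$ there is nothing to prove unless the root forces $A$, and then $B$ satisfies the hypotheses. For a sum, exactly one summand is true at each $\sigma\in L$. Each node other than the root forces a summand, which is then true at all its leaves. As there is no splitting, this is the same summand for all nodes, and it satisfies the hypotheses.
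\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(c)]
Let $F$ be a retract of $M$, with $\voc(M)=V=\ess(F)$. Then $F$ and $M$ entail each other. So if a node forces $F$, it still does after raising the valuations of the model for $\le_V$. Omitting the subscript $V$, put
\[
F'=\neg\neg M\times\prod_{\Phi_1,\Phi_2}\Big(\big(M\to\neg[\Phi_1]+\neg[\Phi_2]\big)\to\neg\big([\Phi_1]\times[\Phi_2]\big)\to[\Phi_1]+[\Phi_2]\Big).
\]
The product ranges over pairs of upward closed sets whose union contains every valuation at which $F$ is true. The type $F'$ is subterminal and $\voc(F')\subseteq V$. Moreover $F$ entails $F'$, since $F$ and $\neg[\Phi_i]$ entail $[\Phi_{3-i}]$ by Glivenko's theorem. It remains to show that $F'$ entails $F$.

Otherwise, take a finite model whose root $r$ forces $F'$ but not $F$. Passing to a maximal such node, assume that all other nodes force $F$. The root is not a leaf, as it forces $\neg\neg M$. Let $L$ be the set of leaf valuations.

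Build a second model as follows. Make every $b\notin V^-$ false at $r$. For each $\tau\in L$ and each $\sigma\le_V\tau$ at which $F$ is true, add above $r$ a node with valuation the pointwise minimum of $\sigma$ and $\tau$, and above that node two leaves with valuations $\sigma$ and $\tau$. Truth of base types is still persistent. The valuations of the three new nodes lie between $\sigma$ and $\tau$ for $\le_V$. Comparison with the constant valuation $\sigma$ shows that they force $F$. Raising them to $\tau$, and restoring $r$, gives a model bisimilar to the first. So $r$ still does not force $F$.

By Lemma~\ref{lem:glue}, the second model has a splitting. Each added $\sigma$ is in the same part as its $\tau$. The splitting therefore restricts to a splitting $L_1,L_2$ of the first model, and no valuation making $F$ true lies below both an element of $L_1$ and an element of $L_2$. Let $\Phi_i$ be the set of valuations below no element of $L_{3-i}$. Then $(\Phi_1,\Phi_2)$ indexes a factor of $F'$, and $\Phi_i\cap L=L_i$. In the first model, $r$ forces both premises of that factor but neither $[\Phi_1]$ nor $[\Phi_2]$. This is a contradiction.
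\end{proof}

\subsection{Recognising functors}

\begin{proposition}[Complexity]\label{prop:complexity}
Deciding whether $F$ is a functor in $X$ takes polynomial time for types without $\bot$. It is coNP-complete for sum-free types, and PSPACE-complete for subterminal types.
\end{proposition}

\begin{proof}
Without $\bot$, replace singleton subtypes by $\top$ and look for a negative $X$.

For sum-free $F$, let $V$ be the full vocabulary with $X$ removed from $V^-$. Run the recursion of Lemma~\ref{lem:sumfree}, starting from all valuations. If $F$ is a functor, \eqref{eq:test} holds at every call. Conversely, the construction of $T'$ and of the isomorphism uses only \eqref{eq:test}. At each call, $\Phi$ consists of the valuations making the earlier types on the branch true. So a failure is witnessed by a branch and at most two valuations. It can be checked in polynomial time, because the normal form has polynomial size when duplicated domains are shared. For hardness, let $\varphi$ be a Boolean formula without $X$, written with $\neg$ and $\times$. The type $\neg\neg(\varphi\times\neg X)$ is isomorphic to $\bot$ if $\varphi$ is unsatisfiable, and has no action otherwise.

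For subterminal $F$ every action is unital. The problem is thus an instance of intuitionistic provability, which is PSPACE-complete~\cite{Statman79}. For hardness, let $\varphi$ not contain $X$, put $W=\neg X+\neg\neg X$, and consider the subterminal type $F=(\varphi\to W)\to W$. If $\varphi$ is provable, so is $F$, which then has an action. Otherwise take two copies of a countermodel to $\varphi$, with $X$ true throughout one and false throughout the other. A new root below both, with no base type true, forces $\varphi\to W$ but not $W$. So $F$ is unprovable. As $F[\bot/X]$ is provable, there is no action.
\end{proof}

\section{A functor that is not positive}\label{sec:counter}

For types $N,E,Q$, define
\begin{align*}
D(N)&=N\to Z_3\to Z_3,\qquad K(N)=(D(N)\to Z_2)\to Z_1,\\
\Theta(N,E,Q)&=K(N)\to(E\to Y_1)+(Q\times Y_2).
\end{align*}
Put $N_A=\neg(U\to A)$, $E_A=\neg(U\times A)$ and $Q_A=\neg N_A$. Our examples are
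\[
F=\Theta(N_X,E_X,Q_X),\qquad F_i=\Theta(N_{X_i},E_{X_1+X_2},Q_{X_1\times X_2})\quad(i=1,2).
\]
The only negative occurrence of $X$ in $F$ is the one inside $K(N_X)$.

\begin{theorem}[Failure of positivity up to isomorphism]\label{thm:main}\leavevmode
\begin{enumerate}
\item $F$ is a functor in $X$, but is isomorphic to no type positive in $X$.
\item $F_1\cong F_2$, but no type $M$ with $\voc(M)\subseteq\voc(F_1)\cap\voc(F_2)$ is isomorphic to them.
\end{enumerate}
\end{theorem}

The idea is that $D(N_X)$ is nontrivial only when $Q_X$ is empty, and then an element of $F$ has no choice of summand. An action can thus call its argument once on a dummy input to learn the summand. Under the hypothesis $E$, it can call it again on the correct input. A positive type would need a separate copy of $K$ for each call, and we shall see by counting that there is room for only one.

\subsection{The action and the isomorphism}

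For $h:D(N')\to D(N)$, let $h_*=\lambda a\,k.\,a\,(k\circ h):K(N')\to K(N)$. Given $c:E\to N\to N'$, there are two such maps, the second depending on $e:E$:
\[h^0=\lambda d\,n\,z.\,z,\qquad h^e=\lambda d\,n.\,d\,(c\,e\,n).\]
Define $t_c:\Theta(N,E,Q)\to\Theta(N',E,Q)$ by
\[
\begin{array}{l}
t_c\,p\,a=\mathsf{case}\ p\,(h^0_*\,a)\ \mathsf{of}\\
\qquad\inr q\mapsto\inr q\\
\qquad\inl g\mapsto\inl\big(\lambda e.\ \mathsf{case}\ p\,(h^e_*\,a)\ \mathsf{of}\ \inl g'\mapsto g'\,e\ \mid\ \inr q\mapsto g\,e\big).
\end{array}
\]

\begin{lemma}[Transfer]\label{lem:transfer}
Let $N,N'$ be negations. In a set model, $t_c$ is the identity if $N$ and $N'$ are both empty, or if they are both nonempty and $Q$ is empty.
\end{lemma}

\begin{proof}
In both cases $N$ and $N'$ denote the same set. In the first, $D(N)$ is a singleton, so both calls are to $p\,a$. In the second, $h^e$ is the identity and both calls return left injections. The result is then $\inl(\lambda e.\,g'\,e)$, where $p\,a=\inl g'$.
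\end{proof}

\begin{lemma}\label{lem:functor}
$F$ is a functor in $X$, and $F_1\cong F_2$.
\end{lemma}

\begin{proof}
A variable $f:X\to X'$ gives maps $E_{X'}\to E_X$ and $Q_X\to Q_{X'}$. These give a map $F\to\Theta(N_X,E_{X'},Q_{X'})$, which is the identity when $X'=X$ and $f=\id$. Glivenko's theorem provides $c:E_{X'}\to N_X\to N_{X'}$, and composing with $t_c$ gives an action. When $X'=X$, one of the cases of Lemma~\ref{lem:transfer} holds in every set model. The action is therefore unital, and Theorem~\ref{thm:retract} applies.

Under $E_{X_1+X_2}$, the types $N_{X_1}$ and $N_{X_2}$ are classically equivalent. So there are terms $t_c$ in both directions between $F_1$ and $F_2$. Consider a set model. If $U$ and exactly one $X_i$ are nonempty, then $E_{X_1+X_2}$ and $Q_{X_1\times X_2}$ are empty, and both $F_i$ are singletons. In all other cases Lemma~\ref{lem:transfer} applies. By Theorem~\ref{thm:complete}, the two terms are mutually inverse.
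\end{proof}

\subsection{Counting along paths}

From now on the only base types are $X$, $U$ and the five \emph{data types} $Y_1,Y_2,Z_1,Z_2,Z_3$. All valuations make the data types true. A \emph{weight} $w$ gives each data type a positive integer, also written $y_i$ or $z_j$. Let $|T|^w_\sigma$ be the size of $T$ when each data type $b$ has $w(b)$ elements, and $X$ and $U$ have one element or none according to $\sigma$. We omit $w$ when it is constantly $1$. Since emptiness does not depend on $w$, the size $|T|^w_\sigma$ is nondecreasing in $w$.

Put $Z_0=Y_1$, $K_3=D(N_X)$, and $K_j=K_{j+1}\to Z_j$ for $j=0,1,2$. Thus $K_1=K(N_X)$. We use three valuations. In the table, $k=|K_1|^w_\sigma$.
\[
\begin{array}{c|cc|c|c}
\sigma&U&X&|K_3|^w_\sigma&|F|^w_\sigma\\\hline
\alpha&1&0&z_3^{z_3}&y_1^{\,k}\\
\beta&0&0&1&(y_1+y_2)^k\\
\gamma&1&1&1&(1+y_2)^k
\end{array}
\]

\begin{definition}[Paths]
A \emph{path} $\pi$ of $T$ descends from $T$ through factors, summands and codomains to an occurrence of a data type, its \emph{head} $\hd\pi$. Its \emph{guard} $g(\pi)$ is the product of the domains of the arrows it crosses. It is \emph{open} at $\sigma$ if its guard and all the subtypes it visits are true at $\sigma$.
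\end{definition}

We identify a path with the occurrence at which it ends. In particular, a path of a factor is a path of the product, with the same guard.

\begin{lemma}[Counting in sets]\label{lem:count}\leavevmode
\begin{enumerate}
\item If $|T|_\sigma=1$, then $|T|^w_\sigma=\prod_\pi w(\hd\pi)^{|g(\pi)|^w_\sigma}$, where $\pi$ ranges over the paths open at $\sigma$.
\item If $|T|_\sigma=2$, one can descend through factors, summands and codomains to a subtype $S_1+S_2$ with $|S_1|_\sigma=|S_2|_\sigma=1$ such that, for all $w$,
\[|T|^w_\sigma=n\cdot\big(|S_1|^w_\sigma+|S_2|^w_\sigma\big)^{|A|^w_\sigma}.\]
Here $A$ is the product of the domains crossed, $|A|_\sigma=1$, and $n$ is the product in (1) taken over the open paths that avoid $S_1+S_2$. The other open paths are those that continue as an open path of $S_1$ or $S_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are by induction on $T$, with sizes taken at weight $1$. For (1), base types and $\top$ are immediate. A product of size $1$ has two factors of size $1$. A sum of size $1$ has one summand of size $1$ and one false summand, which has no open path. An arrow of size $1$ either has a false domain and no open path, or has a true domain and a codomain of size $1$. In the latter case, each exponent is multiplied by the size of the domain.

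For (2), a product of size $2$ has factors of sizes $2$ and $1$. An arrow of size $2$ has a domain of size $1$ and a codomain of size $2$. A sum of size $2$ has summands of sizes $2$ and $0$, or $1$ and $1$. Descend into the part of size $2$ until this last case occurs, and apply (1) to the factors left aside.
\end{proof}

Say that $T$ \emph{matches $K_j$ at $\sigma$} if $|T|^w_\sigma=|K_j|^w_\sigma$ for every weight that takes the value $2$ on $Y_2$ and on $Z_0,\dots,Z_{j-1}$.

\begin{lemma}[Unique path]\label{lem:peel}
If $T$ matches $K_j$ at $\sigma$, then $|T|_\sigma=1$. If moreover $j\le2$, exactly one path of $T$ is open at $\sigma$. Its head is $Z_j$, and its guard matches $K_{j+1}$ at $\sigma$.
\end{lemma}

\begin{proof}
Let $w_i$ be $1$ on $Z_i$ and $2$ elsewhere. We have $|T|^{w_j}_\sigma=1$. So $|T|_\sigma=1$ and, by Lemma~\ref{lem:count}, every open path has head $Z_j$. For $j\le2$ we have $|T|^{w_{j+1}}_\sigma=2$, so there is exactly one. Comparing exponents at the weights with $w(Z_j)=2$ gives the last claim.
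\end{proof}

The next lemma is where polarity is used.

\begin{lemma}[Monotonicity]\label{lem:mono}
Suppose that $X\notin T^-$ and $(\sigma,\tau)=(\alpha,\gamma)$, or that $X\notin T^+$ and $(\sigma,\tau)=(\gamma,\alpha)$. If $T$ is true at $\sigma$ and $|T|_\tau=1$, then every path of $T$ open at $\tau$ is open at $\sigma$.
\end{lemma}

\begin{proof}
For the subtypes visited by a path, and for their summands, truth passes from $\sigma$ to $\tau$. For the domains crossed, it passes from $\tau$ to $\sigma$. Follow a path open at $\tau$. We show that each subtype visited is true at $\sigma$ and has size $1$ at $\tau$. This is clear when entering a factor. At an arrow, the domain is true at $\tau$, hence at $\sigma$, so the codomain inherits both properties. At a sum, the summand not taken is false at $\tau$, hence at $\sigma$, so the summand taken inherits both properties.
\end{proof}

Set models treat each valuation separately. To see that the \emph{same} occurrences are used at two valuations $\sigma$ and $\tau$, we interpret types in the category of spans $T_\sigma\leftarrow T_*\to T_\tau$ of finite sets. This category is bicartesian closed. Sums and products are pointwise. The span $A\to B$ has the function sets as its feet, and the set of span morphisms from $A$ to $B$ as its apex.

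Fix a weight $w$. Interpret a data type $b$ by singleton feet and an apex with $w(b)$ elements. Interpret $X$ and $U$ by feet of size $0$ or $1$, according to $\sigma$ and $\tau$, with the product of the feet as apex. The feet of $T$ then have sizes $|T|_\sigma$ and $|T|_\tau$. Let $\#T$ be the size of its apex, and $\mu(T)$ the largest size of a fibre of $T_*\to T_\sigma\times T_\tau$, or $0$ if the apex is empty. Both are invariant under isomorphism of types.

\begin{lemma}[Counting in spans]\label{lem:span}
If $\#T\ge1$, then $\mu(T)=\prod_{\pi\in\mathcal P}w(\hd\pi)^{\#g(\pi)}$ for some set $\mathcal P$ of paths of $T$ that are open at both $\sigma$ and $\tau$.
\end{lemma}

\begin{proof}
A type with nonempty apex is true at $\sigma$ and $\tau$. We use induction on $T$, where base types and $\top$ are immediate. For products, $\mu(A\times B)=\mu(A)\mu(B)$, and we take the paths from both factors. For sums, $\mu(A+B)=\max(\mu(A),\mu(B))$, and we take those from a summand attaining the maximum.

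Let $T=A\to B$. If $\#A=0$, then $\mu(T)=1$ and we take no path. Otherwise $\#B\ge1$. A span morphism with given feet amounts to a choice, for each $a\in A_*$, of an element in a prescribed fibre of $B$. So $\mu(T)\le\mu(B)^{\#A}$. Constant functions on the feet that select a largest fibre give equality. We take the paths from $B$, whose guards gain the factor $A$.
\end{proof}

\subsection{No positive type is isomorphic to \(F\)}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:functor}, only the negative claims remain. Suppose that $G\cong F$ and $X\notin G^-$. Substituting $\top$ for any other base type, we may assume that $G$ uses only those of $F$. Its sizes are given by the table.

\medskip\noindent\emph{Step 1: the open paths of $G$.}
At $\alpha$, the type $G$ matches $K_0$. By Lemma~\ref{lem:peel} it has a unique open path, whose guard matches $K_1$.

Let $\sigma$ be $\beta$ or $\gamma$. Then $|G|_\sigma=2$, and Lemma~\ref{lem:count} gives
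\[|G|^w_\sigma=n\,(s_1+s_2)^a,\qquad\text{where } s_i=|S_i|^w_\sigma \text{ and } a=|A|^w_\sigma.\]
We evaluate this at three kinds of weights.

First take $y_1=y_2=1$ and $z_1=z_2=z_3=3$. The size is $2^{27}$, and $n,s_1,s_2$ are powers of $3$. So $n=1$ and $s_1+s_2=2^c$ with $ca=27$. A sum of two powers of $3$ is never divisible by $8$, and $c$ is odd, so $c=1$. Thus $n=s_1=s_2=1$, and every open path has head $Y_1$ or $Y_2$.

Next take $y_1=5$, $y_2=2$ and $z_1=z_2=z_3=1$. The size is $7$ at $\beta$ and $3$ at $\gamma$. These are prime, so $n=a=1$. Each $s_i$ is a product of twos and fives, so $\{s_1,s_2\}$ is $\{5,2\}$ at $\beta$ and $\{1,2\}$ at $\gamma$. Renumber the summands so that $s_2=2$. At $\beta$ there are then exactly two open paths $\pi_1,\pi_2$, where $\pi_i$ passes through $S_i$ and has head $Y_i$. At $\gamma$ there is exactly one, which passes through $S_2$ and has head $Y_2$.

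It follows that $s_1=s_2=1$, and hence $a=k$, whenever $y_1=y_2=1$. Since $a$ is nondecreasing in the weight and $k$ does not depend on the $y_i$, we have $a\ge k$ for all weights. Finally take any weight with $y_1=y_2=2$. Write $e_i\ge1$ for the size of the guard, within $S_i$, of the open path of $S_i$. Then
\[(2^{e_1}+2^{e_2})^a=4^k\ \text{ at }\beta,\qquad(1+2^{e_2})^a=3^k\ \text{ at }\gamma.\]
This forces $a=k$ and $e_i=1$.

So at $\gamma$, as at $\alpha$, the guard of the unique open path matches $K_1$. From now on, $A$ denotes the product of domains obtained at $\beta$. It is a common part of $g(\pi_1)$ and $g(\pi_2)$, and all three types match $K_1$ at $\beta$. Let $\rho$ be the unique path of $A$ open at $\beta$. By Lemma~\ref{lem:peel}, it is also the only path of $g(\pi_1)$, and the only path of $g(\pi_2)$, that is open at $\beta$.

\medskip\noindent\emph{Step 2: $\rho$ is open at $\alpha$ and at $\gamma$.}
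Put $\sigma_1=\alpha$ and $\sigma_2=\gamma$, and fix $i\in\{1,2\}$. Consider spans over $\beta$ and $\sigma_i$, with weight $2$ on $Y_i$ and $Z_1$, and $1$ elsewhere. As $Z_2$ is terminal, $K_1$ is isomorphic to $Z_1$, so $\#K_1=2$. For $i=1$, the span $E_X$ is terminal and $Q_X$ has empty apex. For $i=2$, the spans $Q_X$ and $E_X\to Y_1$ are terminal. In both cases the codomain of $F$ has $\mu=2$. Hence $\mu(G)=\mu(F)=2^2$.

Apply Lemma~\ref{lem:span} to $G$. The only path open at $\beta$ whose head has weight $2$ is $\pi_i$. So $\pi_i$ is open at $\sigma_i$, and $\#g(\pi_i)=2$. By Step~1, $g(\pi_i)$ matches $K_1$ at $\sigma_i$ as well as at $\beta$. Its feet are therefore singletons, and $\mu(g(\pi_i))=2$. By Lemma~\ref{lem:span} again, some path of $g(\pi_i)$ is open at both $\beta$ and $\sigma_i$. This path can only be $\rho$.

Lemma~\ref{lem:peel} now shows that the single type $C=g(\rho)$ matches $K_2$ at both $\alpha$ and $\gamma$.

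\medskip\noindent\emph{Step 3: polarity.}
Passing from a type to the guard of one of its paths reverses polarities. So $X\notin G^-$ gives $X\notin A^+$ and $X\notin C^-$. By Lemma~\ref{lem:peel}, $C$ has size $1$ and a unique open path at each of $\alpha$ and $\gamma$. By Lemma~\ref{lem:mono}, the path open at $\gamma$ is open at $\alpha$, so the two coincide. Let $C'$ be the guard of this path. It matches $K_3$ at both valuations, and $X\notin C'^+$.

At the constant weight $2$, the type $C'$ has size $4$ at $\alpha$ and size $1$ at $\gamma$. By Lemma~\ref{lem:count}, it has an open path at $\alpha$ and none at $\gamma$. This contradicts Lemma~\ref{lem:mono}, and proves (1).

\medskip
For (2), note that $X_2\notin F_1^-$ and $X_1\notin F_2^-$. A type $M$ as in the statement would be positive in both $X_1$ and $X_2$. Substituting $X$ for both turns $M$ into a type positive in $X$. It turns $F_1$ into a type isomorphic to $F$, since $E_{X+X}\cong E_X$ and $Q_{X\times X}\cong Q_X$. This contradicts (1).
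\end{proof}

\section{Related work}\label{sec:related}

\subparagraph*{Interpolation with terms}
Theorem~\ref{thm:interp} is due to \Cubric~\cite{Cubric94}, and our questions were prompted by its polarised statement in~\cite{LS26}. Saurin~\cite{Saurin25} proves analogues for sequent calculi, which Osorio-Valencia and Saurin~\cite{OS26} extend to certain proofs with cuts and cycles. These theorems produce a factorisation and make no claim that the factors are invertible.

The closest work is by Matthes~\cite{Matthes01}. He proves a Lyndon interpolation theorem with terms for generalised eliminations, and connects it with the canonical liftings of positive and negative type dependencies. Theorem~\ref{thm:retract} belongs to this line of thought, and we claim no priority for it. Its first half is Lyndon's argument with the terms kept. Its second half is the folklore derivation of the composition law from parametricity~\cite{Reynolds83,Wadler89}. We know of no earlier treatment of the passage from retractions to isomorphisms in Theorems~\ref{thm:tight} and~\ref{thm:main}.

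\subparagraph*{Monotone versus positive}
Ajtai and Gurevich~\cite{AG87} showed that Lyndon's positivity theorem fails over finite structures, where interpolation fails too. In our setting interpolation holds, even for terms, and so does positivity up to logical equivalence. Only the refinement to isomorphisms fails.

\subparagraph*{Isomorphisms and retractions of types}
Studying type isomorphisms through the sizes of finite sets goes back to Soloviev~\cite{Soloviev83}. Fiore, Di~Cosmo and Balat~\cite{FDB06} use this link to show that isomorphisms with sums are not finitely axiomatisable, and Ilik~\cite{Ilik14} pursues it further. Our proof needs no axiomatisation: it combines sizes with an invariant of spans. Regnier and Urzyczyn~\cite{RU02} give necessary conditions for retractions between arrow types, and Lemma~\ref{lem:live} is a condition of this kind. The first step of its proof is Friedman's partial surjection argument~\cite{Friedman75}.

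\section{Conclusion}\label{sec:conclusion}

\paragraph*{Summary}
In the $\lambda$-calculus with sums and the empty type, the functors are exactly the retracts of positive types, and some of them are isomorphic to no positive type. Likewise, every type has a least polarised vocabulary up to retraction, but $F_1$ has none up to isomorphism. Both failures disappear if either sums or the empty type are removed, and neither occurs among subterminal types.

\paragraph*{Future work}

\subparagraph*{Decidability}
Being a functor is semi-decidable, since conversion is decidable~\cite{Scherer17}, and it is PSPACE-hard by Proposition~\ref{prop:complexity}. We do not know whether it is decidable. A procedure would have to find actions such as that of Section~\ref{sec:counter}, which calls its argument on dummy inputs.

\subparagraph*{Parameters}
Our example uses five data types to keep the counting simple, and the parameter $U$ to provide a third valuation. We have not tried to minimise their number. In particular, we do not know whether every functor whose only base type is $X$ is isomorphic to a positive type.

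\paragraph*{Large Language Model Use}
This article was written by a large language model. Its proofs have not been checked in a proof assistant.

\end{document}
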